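# How Many Functional Relations Can a Product Embedding Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (WSDM 2021) attribute two properties to the relatedness measure that product embeddings compress. It identifies the product that best represents a bundle, and it expresses a functional relation, such as *device → controller*, as a translation. We show that the first property limits the second, and we determine the limit. For $N$ products whose relatedness vectors have affine dimension at most $d$, the maximum number of exact analogies is
$$N^3\exp\Big(-\Theta\Big(\frac{\log N}{d}+\sqrt{\log N}\Big)\Big),$$
with absolute implied constants. Thus, whatever the dimension, only a vanishing fraction of analogy queries have an exact answer. The upper bound holds for every finite set in convex position. It shows that Behrend's construction is optimal among such sets, up to the constant in the exponent. We also prove that $d$ dimensions hold at most $2\alpha^{-32d}$ relations that each cover an $\alpha$ fraction of the catalog. This bound does not depend on $N$, tolerates residual errors, and has an exponent of the optimal order.

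**Keywords:** Product embedding; Functional relation; Convex position; Additive energy

## 1 Introduction

A product catalog contains many recurring relations. A console goes with a gamepad as a television goes with a remote control, and a printer goes with ink as a razor goes with blades. It would be convenient if each relation were one vector in the embedding space. Relations could then be found without labels and applied to new products by addition.

Xu, Ruan, Korpeoglu, Kumar and Achan [21] give a basis for this practice. They view embeddings trained by skip-gram negative sampling (SGNS) as a compression of a *product relatedness measure* $R$, and describe two properties of $R$. The *higher-order relation* selects a representative for a set of products by maximizing expected relatedness. A *functional relation* shifts the rows of $R$ by a common vector, up to a residual. They then detect functional relations by clustering differences of embeddings.

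Their analysis treats one relation at a time, whereas clustering presumes that many relations hold together. We ask how many can. The answer is not obvious from the dimension: $N$ equally spaced points on a line already have about $N$ translations that each apply to half of the points.

The obstruction is the higher-order relation. Each product is the unique best representative of itself, so the rows of $R$ are the vertices of a convex polytope. We turn this into a counting argument, in which a relation is identified by $O(d)$ of its source products and $O(d)$ of its target products. A theorem of Gowers, Green, Manners and Tao [8] then lets us remove the dimension from the bound. Our contributions are the following.

- We bound the number of broad functional relations in $d$ dimensions, for any catalog size and any popularity weights, with residuals allowed (Theorem 1).
- We determine the maximum number of exact analogies and the minimum number of distinct relation vectors, for all $N$ and $d$, up to an absolute constant in the exponent (Theorem 2).
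- We give explicit co-occurrence tables that attain these orders. We also show that a dimension-free bound tolerating the same residuals would settle the order of the exponent in the Ruzsa–Szemerédi induced matching problem (Section 6).

## 2 Background and Related Work

Logarithms are natural. A *catalog* is a set $\mathcal I$ of $N\ge2$ products with a strictly positive co-occurrence distribution $P$ on $\mathcal I\times\mathcal I$. We require distinct products to have distinct conditional distributions. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $P_i,\ Q_w$ | Row and column marginals of $P$ |
| $\mathbf p_i$ | Conditional distribution, $\mathbf p_i(w)=P_{i,w}/P_i$ |
| $R_{i,w}$, $\mathbf R_i$ | Relatedness $\log\{P_{i,w}/(P_iQ_w)\}$, and the $i$-th row of $R$ |
| $\gamma$ | Separation, $\min_{i\ne j}D_{KL}(\mathbf p_i\,\Vert\,\mathbf p_j)>0$ |
| $\lVert\mathbf v\rVert$ | The seminorm $\max_i\lvert\langle\mathbf p_i,\mathbf v\rangle\rvert$, at most $\lVert\mathbf v\rVert_\infty$ |
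| $A-A$ | The set of differences of a finite set $A$ of vectors |
| $E(A)$ | The number of $(a,b,a',b')\in A^4$ with $b-a=b'-a'$ |

*Table 1: Notation.*

For a catalog we take $A=\{\mathbf R_i:i\in\mathcal I\}$. Its *dimension* is the affine dimension of $A$, and its *analogies* are the quadruples counted by the additive energy $E(A)$. Hence $E(A)/N^3$ is the probability that a uniformly random query "$i$ is to $j$ as $i'$ is to what?" has an exact answer. The Cauchy–Schwarz inequality gives
$$E(A)\,|A-A|\ge|A|^4.\tag{1}$$

These notions agree with those for an exactly fitted embedding. With $k$ negative samples, the unconstrained SGNS optimum is $\langle\mathbf z_i,\tilde{\mathbf z}_w\rangle=R_{i,w}-\log k$ [15]. For a catalog of dimension $d$, this matrix has rank $d$ or $d+1$. When the embedding dimension equals that rank, the optimal vectors $\mathbf z_i$ have the same analogies as the rows $\mathbf R_i$.

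**Analogies in embeddings.** Most theoretical work explains why a given analogy appears [2, 3, 21]. Korchinski et al. [14] obtain a full system of analogies from $\log_2N$ independent binary attributes. Their rows form a hypercube, which has $N^{\log_26}\approx N^{2.585}$ analogies. On the negative side, Dai [6] exhibits relations that translations cannot represent. Allen, Balažević and Hospedales [1] observe that pointwise mutual information vectors lie on a curved surface whose normals are the conditional distributions. That observation is our starting point. We know of no earlier estimate of how many relations it permits.

**Additive structure in convex position.** Behrend [4] used lattice points on a sphere to build dense sets with no three-term progression. These point sets are in convex position and have energy at least $N^3e^{-O(\sqrt{\log N})}$. Our extremal catalogs adapt his idea.

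Upper bounds valid in every dimension follow from Roth-type theorems, because a set in convex position has only constant solutions to $x+y=2z$ and to $x+y+z=3w$. Standard reductions [20] turn the results of Kelley and Meka [13] or Schoen and Sisask [19] into $E(A)\le N^3\exp(-c(\log N)^\theta)$. The latter gives $\theta=1/5$, the best exponent we know from this route. We obtain the optimal $\theta=1/2$.

In fixed dimension, strong energy bounds are known on spheres and other algebraic varieties of bounded degree [11, 12, 16]. They are sharper than ours where they apply, but a catalog need not lie on such a variety.

## 3 Higher-Order Representation and Convex Position

In [21, Definition 2], a product $i^*$ represents a set $S$ if it maximizes $\mathbb E_{I\mid S}[R_{i^*,I}]$. We need only the case $S=\{i\}$.

**Claim 1.** *In every catalog,*
$$\langle\mathbf p_i,\mathbf R_i-\mathbf R_j\rangle\ge\gamma>0\qquad\text{for all }i\ne j.\tag{2}$$

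Indeed, $R_{i,w}-R_{j,w}=\log\{\mathbf p_i(w)/\mathbf p_j(w)\}$, so the left side equals $D_{KL}(\mathbf p_i\Vert\mathbf p_j)$.

Each row is therefore the unique maximizer of a linear functional over $A$. This means that $A$ is in *convex position*: all its points are vertices of its convex hull. Conversely, every finite set $\{\mathbf R_i\}$ in convex position satisfies (2) for some vectors $\mathbf p_i$ and some $\gamma>0$. Our upper bounds hold in this generality, with $\lVert\cdot\rVert$ defined from these $\mathbf p_i$.

**Definition 1.** A *functional relation with residual $\eta$* is a set $\mathcal D_r\subseteq\mathcal I\times\mathcal I$ together with a vector $\mathbf t_r$ such that
$$\lVert\mathbf R_j-\mathbf R_i-\mathbf t_r\rVert\le\eta\qquad\text{for all }(i,j)\in\mathcal D_r.$$
We call $i$ the *source* and $j$ the *target* of the pair. A *$d$-dimensional family* consists of relations whose sets $\mathcal D_r$ are pairwise disjoint and whose vectors $\mathbf t_r$ lie in a common subspace of dimension at most $d$. For a probability distribution $\mu$ on $\mathcal I$, the *coverage* of a relation is
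$$\alpha_r=\sum_{(i,j)\in\mathcal D_r}\min(\mu_i,\mu_j).$$

This is the relation of [21, Claim 3], with an arbitrary relation vector and an explicit bound on the residual. Disjointness prevents one relation from being counted twice. A product may still take part in any number of relations. The weights $\mu$ can encode popularity, and uniform weights give $\alpha_r=|\mathcal D_r|/N$.

## 4 The Capacity for Functional Relations

Suppose *device → controller* and *device → cable* both apply to a console, with targets a gamepad and a cable. The difference of the two relation vectors is then close to $\mathbf R_{\rm gamepad}-\mathbf R_{\rm cable}$. By (2), it has positive inner product with $\mathbf p_{\rm gamepad}$ and negative inner product with $\mathbf p_{\rm cable}$. The same happens at every shared source, so one linear classifier separates the two lists of targets.

The next lemma says that $O(d)$ random examples control every such classifier. Fix a subspace $V$ of dimension at most $d$, where $d\ge1$, and put $h=16d$. Call $(\mathbf x,\mathbf b)\in\mathcal I^h\times\mathcal I^h$ *faithful* if, for every $\mathbf v\in V$,
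$$\langle\mathbf p_{x_l},\mathbf v\rangle>0\text{ for all }l\quad\Longrightarrow\quad\langle\mathbf p_{b_l},\mathbf v\rangle>0\text{ for more than }h/2\text{ indices }l.$$

**Lemma 1.** *If the $2h$ entries of $(\mathbf x,\mathbf b)$ are independent and identically distributed, then $(\mathbf x,\mathbf b)$ is faithful with probability at least $1/2$.*

This is the double sampling argument of Vapnik and Chervonenkis, as used for $\varepsilon$-nets in [10]. It leads to our first result.

**Theorem 1.** *Suppose (2) holds. For every $d\ge1$, every distribution $\mu$, and every $d$-dimensional family of relations with residual $\eta<\gamma/2$,*
$$\sum_r\alpha_r^{32d}\le2.\tag{3}$$
*In particular, at most $2\alpha^{-32d}$ relations have coverage at least $\alpha$, and*
$$\sum_r|\mathcal D_r|^2\le N^3\,(2/N)^{1/(32d)}.\tag{4}$$

All remaining proofs are in the appendix. For Theorem 1, we assign to each relation many lists of $h$ sources and $h$ targets, and show that no list is assigned to two relations. Counting tuples that admit several translates is also central to the work of Croot and Sisask [5].

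The theorem does not assume that $R$ has low rank, so it applies to embeddings that fit $R$ approximately. Write $\tilde{\mathbf Z}$ for the $d\times N$ matrix of context embeddings.

**Corollary 1.** *Suppose $\lVert\mathbf R_i-(\log k)\mathbf 1-\tilde{\mathbf Z}^\top\mathbf z_i\rVert\le\xi$ for all $i$. Group some product pairs into disjoint clusters $\mathcal D_r$ with centers $\mathbf c_r\in\mathbb R^d$, so that $\lVert\tilde{\mathbf Z}^\top(\mathbf z_j-\mathbf z_i-\mathbf c_r)\rVert\le\rho$ on $\mathcal D_r$. If $2\xi+\rho<\gamma/2$, the clusters satisfy (3) and (4).*

To see this, take $\mathbf t_r=\tilde{\mathbf Z}^\top\mathbf c_r$ and use the triangle inequality.

**Remark 1 (The scale of the residual).** It would not suffice for the residual to be small compared with the $\ell_\infty$ distance between rows. Take $P_{x,y}\propto e^{\beta xy}$ on $\{0,\dots,N-1\}^2$ and let $\beta\to0$ with $N$ fixed. Then $R_{x,y}=\beta(x-\bar x)(y-\bar x)+O(\beta^2)$, where $\bar x=(N-1)/2$. The rows lie within $O(\beta^2)$ of an arithmetic progression whose step has order $\beta$.

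## 5 The Number of Analogies

Theorem 1 weakens as $d$ grows, and (4) saves only a constant factor once $d$ is of order $\log N$. Our main result shows that, for exact analogies, the benefit of additional dimensions ends much earlier. Put
$$\Phi(N,d)=\frac{\log N}{d}+\sqrt{\log N}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all integers $N,d\ge2$.*

*(a) Every set $A$ of $N$ points in convex position with affine dimension at most $d$ satisfies*
$$E(A)\le N^3e^{-c\,\Phi(N,d)},\qquad|A-A|\ge Ne^{c\,\Phi(N,d)}.$$
*In particular, this holds for every catalog of $N$ products and dimension at most $d$.*

*(b) Some catalog of $N$ products and dimension at most $d$ satisfies*
$$E(A)\ge N^3e^{-13\,\Phi(N,d)},\qquad|A-A|\le Ne^{13\,\Phi(N,d)}.$$
*Its co-occurrence matrix is rational, symmetric and positive definite. Its marginals are within a factor $4/3$ of each other, and $\gamma\ge1/2$.*

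There are two regimes. For $d\le\sqrt{\log N}$, the largest possible fraction of answerable queries is $N^{-\Theta(1/d)}$. By (4), residuals below $\gamma/2$ do not change this order. For $d\ge\sqrt{\log N}$, including the uncompressed relatedness matrix, the fraction is $e^{-\Theta(\sqrt{\log N})}$.

The second regime arises as follows. Suppose a $1/K$ fraction of queries can be answered. The Balog–Szemerédi–Gowers theorem and the weak polynomial Freiman–Ruzsa theorem produce a large part of the catalog that has few distinct differences and dimension $O(\log K)$. This part is still in convex position, so Theorem 1 limits its size to $K^{O(\log K)}$. Hence $\log N=O(\log^2K)$.

## 6 Extremal Catalogs and Examples

A matrix must satisfy normalization constraints to be a relatedness measure. We meet them by adjusting the popularity of the products.

**Lemma 2.** *Let $\delta$ be a symmetric real matrix on $\mathcal I$ with zero diagonal and $\sum_{j\ne i}e^{-\delta_{i,j}}\le1/4$ for all $i$. Then there is a catalog with $R_{i,j}=\kappa-\delta_{i,j}$ for a constant $\kappa$. Its matrix $P$ is symmetric and positive definite, its marginals are within a factor $4/3$ of each other, and*
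$$\mathbf p_i(i)\ge1-\sum_{j\ne i}e^{-\delta_{i,j}},\qquad\gamma\ge1/2.$$
*If all $e^{-\delta_{i,j}}$ are rational, so is $P$.*

**Graded attributes.** Describe each product by $m$ attributes, such as size or price tier, each with $L$ levels. Let relatedness decrease with the squared distance between attribute vectors.

**Claim 2.** *For every $\mathcal I\subseteq\{0,\dots,L-1\}^m$ with at least two elements, Lemma 2 applies to $\delta_{x,y}=\log(12m)\,|x-y|^2$. The resulting catalog has dimension at most $m+1$, and $|A-A|\le2mL^2(2L)^m$.*

These catalogs prove Theorem 2(b). For $m=5$, the full grid has $\Omega(N^{2.6})$ analogies in dimension six. For large $N$, this exceeds the count for the binary attribute model, which has dimension $\log_2N$.

They also show that the exponent in (3) must be linear in $d$. Take the full grid with $m=d-1$ and $N=L^m$, use uniform weights, and group pairs by their exact difference. Put $\alpha=(2^{m+2}mL^2)^{-1}$. Groups with fewer than $\alpha N$ pairs contain at most $N^2/2$ pairs in total, and no group has more than $N$ pairs. So at least $L^m/2$ relations have coverage at least $\alpha$. As $L\to\infty$, the sum $\sum_r\alpha_r^s$ is unbounded for every $s<(d-1)/2$.

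**Bias terms.** The limitation comes from storing the normalization of $\mathbf p_i$ inside the vector $\mathbf z_i$, as an exact SGNS fit does. For the full grid with $m=1$, we have $R_{x,y}=2\log(12)\,xy+b_x+b_y$ for suitable scalars $b_x$. A model with a separate bias for each product can use $z_x=x$, and these embeddings have $(2N^3+N)/3$ analogies. Thus one scalar per product, kept out of the vector arithmetic, achieves what no increase in dimension achieves for an exact SGNS fit.

**Residuals in unrestricted dimension.** An *induced matching* in a graph is a set of vertex-disjoint edges whose endpoints span no further edge.

**Claim 3.** *Let the edges of a bipartite graph, oriented from left to right, be partitioned into nonempty induced matchings $\mathcal D_1,\dots,\mathcal D_M$, where $M\ge1$. There is a catalog on its vertex set in which every $\mathcal D_r$ is a functional relation with residual $\gamma/3$.*

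Suppose the bound $\sum_r|\mathcal D_r|^2\le N^3e^{-c\sqrt{\log N}}$ held in every dimension with residual $\gamma/3$. By Cauchy–Schwarz, a bipartite graph on $N$ vertices made of at most $N$ induced matchings would then have at most $N^2e^{-(c/2)\sqrt{\log N}}$ edges. This would match the construction of Ruzsa and Szemerédi [18] up to the constant $c$. The best upper bound we know for that problem is far weaker [7], and we do not prove such an extension.

## 7 Conclusion

The property that lets each product represent itself also limits how many functional relations a catalog can have. We determined the number of exact analogies for every catalog size and dimension, up to a constant in the exponent, and bounded the number of broad relations in the presence of residuals.

The constants are not optimized. The results describe growth rates and are not numerically restrictive at the dimensions used in practice. Two questions remain: the best constant multiplying $\sqrt{\log N}$, and the maximum number of exact relations of fixed coverage when the dimension is unrestricted.

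## A Proofs

### A.1 Proof for Lemma 1

Fix any $y_1,\dots,y_{2h}\in\mathcal I$, with repetitions allowed. For $\mathbf v\in V$, let
$$J_{\mathbf v}=\{l:\langle\mathbf p_{y_l},\mathbf v\rangle\le0\}.$$
These sets shatter no $d+1$ indices. Indeed, any $d+1$ of the functionals satisfy a relation $\sum_lc_l\langle\mathbf p_{y_l},\cdot\rangle=0$ on $V$ with some $c_l>0$. No $\mathbf v$ can make the functionals with $c_l>0$ positive and the others nonpositive. By the Sauer–Shelah lemma, the number of distinct sets $J_{\mathbf v}$ is at most
$$\sum_{i=0}^d\binom{2h}{i}\le(2eh/d)^d=(32e)^d.$$

Permute the sequence uniformly at random. Let $\mathbf x$ be the first half and $\mathbf b$ the second. If $(\mathbf x,\mathbf b)$ is not faithful, then some $J_{\mathbf v}$ of size at least $h/2$ has been placed entirely in the second half. For a fixed set of that size, the probability of this event is at most $2^{-h/2}=256^{-d}$. The failure probability is therefore at most $(e/8)^d<1/2$.

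An independent uniform permutation preserves the law of an i.i.d. sequence. Averaging over $y_1,\dots,y_{2h}$ proves the lemma. ∎

### A.2 Proof for Theorem 1

Let $V$ be a subspace of dimension at most $d$ containing all $\mathbf t_r$, and let $h=16d$. We may discard relations with $\alpha_r=0$.

*Step 1: shared sources.* Suppose $(a,x)\in\mathcal D_r$ and $(a,x')\in\mathcal D_{r'}$ with $x\ne x'$. Then $\lVert(\mathbf t_r-\mathbf t_{r'})-(\mathbf R_x-\mathbf R_{x'})\rVert\le2\eta$. By (2),
$$\langle\mathbf p_x,\mathbf t_r-\mathbf t_{r'}\rangle\ge\gamma-2\eta>0.\tag{5}$$
This is impossible for $r=r'$, so within one relation each source has a single target.

Likewise, if $(a,x)$ and $(a',x)$ both lie in $\mathcal D_r$, then $\lVert\mathbf R_a-\mathbf R_{a'}\rVert\le2\eta<\gamma$, and (2) forces $a=a'$. Hence $\mathcal D_r$ is the graph of a bijection $f_r:S_r\to T_r$ from its sources to its targets.

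For $r\ne r'$ and $a\in S_r\cap S_{r'}$, disjointness gives $f_r(a)\ne f_{r'}(a)$. So (5) yields
$$\langle\mathbf p_{f_r(a)},\mathbf t_r-\mathbf t_{r'}\rangle>0.\tag{6}$$

*Step 2: each relation has many lists.* With $f_r$ applied entrywise, define
$$W_r=\{(\mathbf a,\mathbf b)\in S_r^h\times T_r^h:\ (f_r(\mathbf a),\mathbf b)\text{ is faithful}\}\subseteq\mathcal I^{2h}.$$
Draw $2h$ independent pairs from $\mathcal D_r$, choosing $(i,j)$ with probability $\min(\mu_i,\mu_j)/\alpha_r$. Let $\mathbf a$ list the sources of the first $h$ pairs, and let $\mathbf b$ list the targets of the last $h$ pairs. The $2h$ targets are i.i.d., so Lemma 1 gives $(\mathbf a,\mathbf b)\in W_r$ with probability at least $1/2$.

Since $f_r$ is a bijection, a given value of $(\mathbf a,\mathbf b)$ has probability at most $\alpha_r^{-2h}\prod_l\mu_{a_l}\mu_{b_l}$. Therefore
$$\mu^{\otimes2h}(W_r)\ge\tfrac12\alpha_r^{2h}.\tag{7}$$

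*Step 3: no list belongs to two relations.* Suppose $(\mathbf a,\mathbf b)\in W_r\cap W_{r'}$ with $r\ne r'$, and put $\mathbf v=\mathbf t_r-\mathbf t_{r'}\in V$. By (6), $\langle\mathbf p_{f_r(a_l)},\mathbf v\rangle>0$ for every $l$. Faithfulness gives $\langle\mathbf p_{b_l},\mathbf v\rangle>0$ for more than half of the indices. Exchanging $r$ and $r'$ gives $\langle\mathbf p_{b_l},\mathbf v\rangle<0$ for more than half of the indices, a contradiction.

The sets $W_r$ are thus disjoint, and summing (7) proves (3).

For (4), take $\mu$ uniform and $s=32d$. Disjointness of the $\mathcal D_r$ gives $\sum_r\alpha_r\le N$. By Hölder's inequality and $N\ge2$,
$$\sum_r\alpha_r^2\le\Big(\sum_r\alpha_r\Big)^{\frac{s-2}{s-1}}\Big(\sum_r\alpha_r^s\Big)^{\frac1{s-1}}\le N(2/N)^{\frac1{s-1}}\le N(2/N)^{1/s}.$$
Multiplying by $N^2$ finishes the proof. ∎

### A.3 Proof for Theorem 2(a)

We use three published results. Here $B$ is a finite nonempty subset of an abelian group, $K\ge1$, and $\dim$ denotes affine dimension.

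- **Balog–Szemerédi–Gowers** [17, Theorem 1.1]. If $E(B)\ge|B|^3/K$, then some $B'\subseteq B$ has $|B'|\ge c_0|B|/K$ and $|B'-B'|\le C_0K^4|B'|$. The constants $c_0,C_0>0$ are absolute.
- **Plünnecke–Ruzsa** [20, Chapter 6]. If $|B-B|\le K|B|$, then $|B+B|\le K^2|B|$.
- **Weak polynomial Freiman–Ruzsa** [8, Theorem 1.3], which uses a reduction from [9]. If $B\subseteq\mathbb Z^D$ and $|B+B|\le K|B|$, then some $B'\subseteq B$ has $|B'|\ge K^{-C_1}|B|$ and $\dim B'\le C_2\log K$. The constants $C_1,C_2$ are absolute, and in particular independent of $D$.

For a finite set $B$ in convex position with $n=|B|\ge2$, write $K(B)=n^3/E(B)$.

*Step 1: $K(B)\ge4/3$.* Let $\mathcal D_{\mathbf t}=\{(a,b)\in B^2:b-a=\mathbf t\}$, so that $E(B)=\sum_{\mathbf t}|\mathcal D_{\mathbf t}|^2$. No three points of $B$ are collinear. For $\mathbf t\ne0$, distinct pairs in $\mathcal D_{\mathbf t}$ therefore share no point, and $|\mathcal D_{\mathbf t}|\le n/2$. Hence
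$$E(B)\le n^2+\frac n2(n^2-n)\le\frac34n^3.$$

*Step 2: the bound in terms of dimension.* The sets $\mathcal D_{\mathbf t}$, for $\mathbf t\in B-B$, form a $(\dim B)$-dimensional family with residual zero. By (4), $n\le2K(B)^{32\dim B}$. Step 1 gives $K(B)^3>2$, so
$$\log|B|\le35\,\dim B\cdot\log K(B).\tag{8}$$

*Step 3: removing the dimension.* Put $K=K(A)$. Since $K\ge4/3$, every absolute constant is at most a fixed power of $K$. Below, $C_3,\dots,C_6$ are absolute constants.

The first two cited results give $A_1\subseteq A$ with
$$|A_1|\ge K^{-C_3}N,\qquad|A_1-A_1|\le K^{C_3}|A_1|,\qquad|A_1+A_1|\le K^{C_3}|A_1|.$$
The additive group generated by $A_1$ is finitely generated and torsion-free. It is therefore the image of an isomorphism $\varphi$ from some $\mathbb Z^D$. The map $\varphi$ extends to a real linear map on $\mathbb R^D$, which cannot increase affine dimension.

Apply the third cited result to $\varphi^{-1}(A_1)$ and map the resulting subset back. We obtain $A_2\subseteq A_1$ with
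$$|A_2|\ge K^{-C_4}|A_1|,\qquad\dim A_2\le C_4\log K.$$
The set $A_2$ is in convex position. With $C_5=C_3+C_4$, it satisfies
$$|A_2|\ge K^{-C_5}N,\qquad|A_2-A_2|\le|A_1-A_1|\le K^{C_5}|A_2|.$$
If $|A_2|\ge2$, then (1) gives $K(A_2)\le K^{C_5}$, and (8) gives
$$\log|A_2|\le35C_4C_5\log^2K.$$
This inequality also holds if $|A_2|=1$. Using $\log K\ge\log(4/3)$, we conclude that
$$\log N\le C_5\log K+35C_4C_5\log^2K\le C_6\log^2K.\tag{9}$$

*Step 4: conclusion.* Inequality (8) for $A$ and inequality (9) give
$$\log K\ge\max\Big\{\frac{\log N}{35d},\sqrt{\frac{\log N}{C_6}}\Big\}\ge c\,\Phi(N,d).$$
This is the bound on $E(A)$. The bound on $|A-A|$ follows from (1). ∎

### A.4 Proof for Lemma 2

Write $G=(e^{-\delta_{i,j}})=I+F$. The matrix $F$ is nonnegative, with row sums at most $1/4$. The vector
$$\mathbf u=G^{-1}\mathbf 1=\sum_{n\ge0}(-F)^n\mathbf 1$$
satisfies $\lVert\mathbf u-\mathbf 1\rVert_\infty\le1/3$, so it is positive. The identity $\mathbf u=\mathbf 1-F\mathbf u$ then gives first $u_i\le1$, and next
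$$u_i\ge1-\sum_jF_{i,j}\ge3/4.$$

Put $U=\sum_iu_i$ and $P_{i,j}=u_iu_jG_{i,j}/U$. Since $G\mathbf u=\mathbf 1$, both marginals of $P$ equal $\mathbf u/U$. Thus $P$ is a probability distribution, and $R_{i,j}=\log U-\delta_{i,j}$.

The symmetric matrix $G$ is strictly diagonally dominant with positive diagonal, so $G$ and $P$ are positive definite. If $G$ is rational, so are $\mathbf u$ and $P$.

Finally, $\mathbf p_i(i)=u_i\ge3/4$, while $\mathbf p_j(i)\le1-u_j\le1/4$ for $j\ne i$. The total variation distance between $\mathbf p_i$ and $\mathbf p_j$ is at least $1/2$, and Pinsker's inequality gives $\gamma\ge1/2$. ∎

### A.5 Proof for Claim 2 and Theorem 2(b)

Let $\beta=\log(12m)$. For every $x$,
$$\sum_{y\ne x}e^{-\beta|x-y|^2}\le\Big(1+2\sum_{n\ge1}(12m)^{-n}\Big)^m-1=\Big(1+\frac2{12m-1}\Big)^m-1\le e^{2/11}-1<\frac14.$$
So Lemma 2 applies, with a rational matrix $G$. It gives
$$R_{x,w}=\kappa-\beta|w|^2+2\beta\langle x,w\rangle-\beta|x|^2.$$
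The row $\mathbf R_x$ is an affine function of $(x,|x|^2)\in\mathbb R^{m+1}$, so the dimension is at most $m+1$.

The difference $\mathbf R_y-\mathbf R_x$ is determined by the integer vector $y-x$ and the integer $|y|^2-|x|^2$. Hence
$$|A-A|\le(2L-1)^m\big(2m(L-1)^2+1\big)\le2mL^2(2L)^m,$$
which proves Claim 2.

For Theorem 2(b), choose
$$m=\min\{d-1,\lceil\sqrt{\log N}\rceil\},\qquad L=\lceil N^{1/m}\rceil\le2N^{1/m},$$
and let $\mathcal I$ consist of any $N$ grid points. Then
$$|A-A|\le8m\,4^mN^{1+2/m}\le N\exp\Big(m\log32+\frac{2\log N}{m}\Big).$$
We have $m\le3\sqrt{\log N}$ and $(\log N)/m\le2(\log N)/d+\sqrt{\log N}$. Since $3\log32+2<13$, the exponent is at most $13\,\Phi(N,d)$. The lower bound on $E(A)$ follows from (1), and the other properties follow from Lemma 2. ∎

### A.6 Proof for Claim 3

Define $g(v,v)=0$. For $v\ne w$, put $g(v,w)=3$ if $v$ and $w$ are nonadjacent vertices on opposite sides, and $g(v,w)=2$ otherwise. For large $\beta$, Lemma 2 applies to $\delta=\beta g$. As $\beta\to\infty$, each $\mathbf p_v$ tends to the point mass at $v$. Therefore
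$$\frac\gamma\beta=\min_{v\ne v'}\sum_w\mathbf p_v(w)\big(g(v',w)-g(v,w)\big)\longrightarrow2.$$

Let $(a,x)$ and $(b,y)$ be distinct edges of one induced matching, and put
$$\Delta(w)=g(x,w)-g(a,w)-g(y,w)+g(b,w).$$
Since the matching is induced, $g(a,y)=g(b,x)=3$. This gives $\Delta(a)=\Delta(y)=1$ and $\Delta(b)=\Delta(x)=-1$. For any other $w$, the two terms from the side containing $w$ cancel, and the other two differ by at most one. So $|\Delta(w)|\le1$ for all $w$.

Consequently, in each coordinate, the vectors $\mathbf R_x-\mathbf R_a$ with $(a,x)\in\mathcal D_r$ range over an interval of length at most $\beta$. Let $\mathbf t_r$ be the vector of midpoints of these intervals. The residual is then at most $\beta/2$, which is less than $\gamma/3$ for large $\beta$. ∎
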